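\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\II}[1]{\mathbb{I}_{\{#1\}}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\eps}{\varepsilon}
\newcommand{\amin}{\alpha_{\min}}
\newcommand{\conn}{\leftrightarrow}
\newcommand{\nconn}{\nleftrightarrow}
\newcommand{\ducb}{$d$-UCB$(V_0)$}

\title{Influence Maximization from Degree Observations\\ without Branching Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Olkhovskaya, Neu and Lugosi that degree observations suffice for
learning an influential node in Chung--Lu graphs and in certain stochastic block models. We
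give a short proof based on deleting two nodes and looking at the component of a third. It
uses no branching processes, no eigenvectors and no theorem on the giant component, and it
also covers critical models. We recover the instance-dependent regret bound in both families,
and the worst-case bound in Chung--Lu graphs, with smaller constants. For block models, we show
that the worst-case bound is false as originally stated, and we prove it with the
model-dependent factor that it needs.
\end{abstract}

\section{Introduction}
Choosing the node from which a message will travel farthest is a basic problem in the study of
networks \cite{KKT03}. In the sequential version introduced by Olkhovskaya, Neu and Lugosi
\cite{ONL18}, a fresh random graph is drawn in every round. A learner picks a node and is paid
the size of its component, but is told only its degree. The main theorem of \cite{ONL18}
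(Theorem~1 there) bounds the regret of a bandit algorithm that simply looks for large degrees.

The question at the heart of this theorem is why a larger expected degree should mean a larger
expected component. The answer in \cite{ONL18} takes nine lemmas on multi-type Galton--Watson
processes. Below the phase transition, components are compared with branching trees and the
surplus is estimated. Above it, the giant-component theory of Bollob\'as, Janson and Riordan
\cite{BJR07} is combined with an ordering of the coordinates of a Perron eigenvector, which is
then carried through the iterates of a nonlinear operator.

We work in the finite graph throughout. In a Chung--Lu graph, deleting the two nodes under
comparison gives an exact formula for the difference of their influences, and all its terms
have the same sign. In a block model, deleting one or two nodes produces a family of orthogonal
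random variables. Their averages give one scalar equation per community, from which the
comparison can be read off. The bandit part is then a standard count of suboptimal plays. Apart
from elementary probability, the only outside result we use is the van den Berg--Kesten
inequality, for one second-moment bound.

One assertion of the original theorem cannot be recovered, because it is false. In block
models, the worst-case bound does not hold with a universal constant in either regime. We give
counterexamples with two communities and prove a corrected bound. All other assertions of the
theorem are proved with better constants and under weaker assumptions.

The closest earlier work is \cite{ONL18} and its extended version \cite{LNO21}, which adds other
graph and feedback models and also relies on branching processes. We know of no other proof.
Our ingredients have their own history. The deletion identity \eqref{eq:wald} is a form of the
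Wald-type identities for the final size of an epidemic \cite{Bal86,PL90}. R\'ath \cite{Rat18}
proved it for Erd\H{o}s--R\'enyi graphs by the same change of measure, recorded its block-model
version, and used it in place of branching processes to study the susceptibility and the giant
component. The expansion in Step~2 of Appendix~\ref{app:sbm} follows his. Conditioning on a
graph with two nodes removed appears in the proof of the bunkbed conjecture for complete graphs
\cite{HL19}. Our bandit argument follows \cite{ACF02}. From \cite{ONL18} we keep the Poisson
bound on the moment generating function of a degree, the subsampling argument, and the way of
solving the linear system \eqref{eq:linear}. What we add is the use of the deletion identities
to compare influences directly, without first finding their limits.

Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:local} states the comparison
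results. The regret bounds are stated in Section~\ref{sec:alg}, derived in
Section~\ref{sec:analysis} and discussed in Section~\ref{sec:disc}. The appendices contain all
remaining proofs.

\section{Preliminaries}\label{sec:prelim}
Let $G$ be a random graph on a set $V$ of $n$ nodes, in which each edge $ij$ appears
independently with probability $p_{ij}\in(0,1)$. We write $a\conn b$ if $a$ and $b$ lie in the
same component, and $C_a$ for the component of $a$. The \emph{influence} and the expected degree
of $a$ are
\[
c_a=\E|C_a|=\sum_{z\in V}\PP{z\conn a}\qquad\text{and}\qquad \mu_a=\sum_{j\ne a}p_{aj},
\]
and their maxima over $V$ are $c^*$ and $\mu^*$. In round $t=1,\dots,T$, the learner chooses
$A_t\in V$ and observes its degree in a new independent copy of $G$.

Fix $\alpha\in(0,1)$. List the nodes as $a_1,\dots,a_n$ in nondecreasing order of influence, and
let $V^*_\alpha=\{a_j:j\ge\lceil(1-\alpha)n\rceil\}$, so that $|V^*_\alpha|\ge\alpha n$. Let
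$c^*_\alpha$ and $\mu^*_\alpha$ be the minima of $c_a$ and $\mu_a$ over $V^*_\alpha$. The
\emph{expected $\alpha$-quantile regret} and the gaps\footnote{The differences defining the gaps
are printed in the opposite order in \cite{ONL18}. We use the order that the proofs there
require.} are
\[
R^\alpha_T=\E\sum_{t=1}^T(c^*_\alpha-c_{A_t}),\qquad
\Delta_{\alpha,i}=(c^*_\alpha-c_i)_+,\qquad
\delta_{\alpha,i}=(\mu^*_\alpha-\mu_i)_+,
\]
and $\Delta_{\alpha,\max}=\max_i\Delta_{\alpha,i}$. A model from one of the two families below
is \emph{subcritical} or \emph{supercritical} if the largest eigenvalue of $(p_{ij})_{i,j\in V}$
is below or above one, respectively. Our upper bounds do not use this distinction.

\subsection{Stochastic block models}
Here $V$ is partitioned into communities $H_1,\dots,H_S$ with $|H_m|=\alpha_m n$, and
$p_{ij}=K_{m,\ell}/n$ for $i\in H_m$ and $j\in H_\ell$. The positive symmetric matrix $K$ and
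the proportions $\alpha_m>0$ stay fixed as $n$ grows, and $\amin=\min_m\alpha_m$. As in
\cite{ONL18}, all pairs of distinct communities interact at the same rate.
\begin{assumption}\label{ass:1}
There is a $k>0$ such that $K_{m,\ell}=k$ whenever $m\ne\ell$.
\end{assumption}
We do not need the further condition $K_{m,m}\ge k$ that \cite{ONL18} imposes in the
supercritical case. With $g_m=\alpha_m(K_{m,m}-k)$, we have
\begin{equation}\label{eq:degree}
\mu_a=k+g_m-K_{m,m}/n\qquad\text{for } a\in H_m.
\end{equation}

\subsection{Chung--Lu models}
Here each node has a weight $w_i>0$, and $p_{ij}=w_iw_j/n$ \cite{CL02}. We require nothing of
the weights beyond $p_{ij}<1$.

\section{From degrees to influence}\label{sec:local}
To turn a guarantee on degrees into one on influence, we need an inequality of the form
\begin{equation}\label{eq:slope}
c_a-c_b\le Lc^*(\mu_a-\mu_b)_+ + r_nc^*\qquad\text{for all }a,b\in V,
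\end{equation}
where $L>0$ does not depend on $n$ and $0\le r_n\to0$. The next two propositions provide it.

\begin{proposition}\label{prop:cl}
In a Chung--Lu model of any size, $\mu_a\ge\mu_b$ implies
\[
0\le c_a-c_b\le c^*(\mu_a-\mu_b),
\]
and $\mu_a>\mu_b$ implies $c_a>c_b$. In particular, $\arg\max_a c_a=\arg\max_a\mu_a$, and
\eqref{eq:slope} holds with $L=1$ and $r_n=0$.
\end{proposition}

\begin{proposition}\label{prop:sbm}
In a block model satisfying Assumption~\ref{ass:1}, let $a\in H_m$ and $b\in H_\ell$. As
$n\to\infty$, every limit point of $(c_a-c_b)/c^*$ has the form
\[
\theta\,(g_m-g_\ell)\qquad\text{with}\qquad 0<\theta\le\frac{1}{k\amin}.
\]
In particular, $g_m>g_\ell$ implies $c_a>c_b$ for large $n$, and \eqref{eq:slope} holds with
$L=1/(k\amin)$.
\end{proposition}

The last sentence follows from \eqref{eq:degree}, since the ratios are bounded and there are
finitely many pairs of communities. The proofs are in Appendices~\ref{app:cl}
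and~\ref{app:sbm}.

\section{Algorithm and main results}\label{sec:alg}
We analyze the algorithm \ducb{} of \cite{ONL18}, a Poisson version of kl-UCB \cite{CGMMS13},
without modification. Put $\Lambda=\log(1/(1-\alpha))$ and $d(x,y)=y-x+x\log(x/y)$, with
$d(0,y)=y$. Let $N_i(t)$ be the number of plays of $i$ in the first $t$ rounds, and let
$\hmu_{i,s}$ be the average of the first $s$ degrees observed at $i$.
\begin{enumerate}
\item Draw a uniform subset $V_0\subseteq V$ of size $\lceil(\log T)/\Lambda\rceil$, and play
each of its nodes once.
\item In each later round $t+1$, play a node $i\in V_0$ that maximizes
\[
U_i(t)=\sup\bigl\{y:\ N_i(t)\,d(\hmu_{i,N_i(t)},y)\le3\log t\bigr\}.
\]
\end{enumerate}

\begin{theorem}\label{thm:main}
Let $T\ge2$, $n\ge\lceil(\log T)/\Lambda\rceil$ and
$\mathcal E=\{V_0\cap V^*_\alpha\ne\emptyset\}$. Then \ducb{} satisfies
\begin{equation}\label{eq:instance}
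R^\alpha_T\le\E\left[\left.\sum_{i\in V_0:\,\Delta_{\alpha,i}>0}\Delta_{\alpha,i}
\left(\frac{24\mu^*_\alpha\log T}{\delta_{\alpha,i}^2}+2\right)\right|\mathcal E\right]
+\Delta_{\alpha,\max},
\end{equation}
where a fraction with denominator zero is infinite. It also satisfies
\begin{equation}\label{eq:worst}
R^\alpha_T\le5Lc^*\sqrt{\frac{T\mu^*\log^2T}{\Lambda}}
+\left(\frac{2\log T}{\Lambda}+1\right)\Delta_{\alpha,\max}
\end{equation}
in each of the following cases:
\begin{enumerate}
\item in a Chung--Lu model, with $L=1$;
\item in a block model satisfying Assumption~\ref{ass:1}, for sufficiently large $n$, with
$L=1/(k\amin)$ or any other $L$ for which \eqref{eq:slope} holds.
\end{enumerate}
\end{theorem}

The first bound of \cite[Theorem~1]{ONL18} has $18+27\log T$ and $3$ where \eqref{eq:instance}
has $24\log T$ and $2$, so it follows from ours. The second bound there reads
\begin{equation}\label{eq:original}
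R^\alpha_T\le18c^*\sqrt{\frac{T\mu^*(2+3\log T)^2}{\Lambda}}
+\left(\frac{3\log T}{\Lambda}+4\right)\Delta_{\alpha,\max}.
\end{equation}
It follows from \eqref{eq:worst} whenever $L\le10$, and so in every Chung--Lu model. For
comparison, its derivation in \cite{ONL18} uses a gap inequality with constant $3$. In block
models, a model-dependent factor is unavoidable.

\begin{proposition}\label{prop:counter}
Let $\alpha=1/4$, and let \ducb{} take the nodes of $V_0$ in the order of sampling when it
initializes and breaks ties. For every $T\ge2$ there are a subcritical and a supercritical block
model, both satisfying Assumption~\ref{ass:1}, $K_{m,m}>k$ and $\mu^*\le2$, in which
$R^\alpha_T\ge c^*T/6$ for all large $n$.
\end{proposition}

In these models the right-hand side of \eqref{eq:original} is at most an absolute constant times
$c^*\sqrt T\log T$, so \eqref{eq:original} fails once $T$ is large. The proposition is proved in
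Appendix~\ref{app:counter} and plays no part in the proof of Theorem~\ref{thm:main}.

\section{Analysis}\label{sec:analysis}
We need just one fact about the algorithm, which is proved in Appendix~\ref{app:ucb}.

\begin{theorem}[Plays of a node of small degree]\label{thm:plays}
Fix $V_0$, and let $i,b\in V_0$ and $\nu$ satisfy $\mu_i<\nu\le\mu_b$. Then
\[
\E N_i(T)\le\frac{24\nu\log T}{(\nu-\mu_i)^2}+2.
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $\PP{\mathcal E^c}\le(1-\alpha)^{|V_0|}\le1/T$, so $\mathcal E^c$ contributes at most
$\Delta_{\alpha,\max}$ to the regret. Now condition on a set $V_0$ that contains some
$b\in V^*_\alpha$. The conditional regret is at most $\sum_{i\in I}\Delta_{\alpha,i}\E N_i(T)$,
where $I=V_0\setminus\{b\}$. Theorem~\ref{thm:plays} with $\nu=\mu^*_\alpha$ gives
\eqref{eq:instance}.

For \eqref{eq:worst}, apply \eqref{eq:slope} to $i$ and a node $a\in V^*_\alpha$ with
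$\mu_a=\mu^*_\alpha$. Since $c^*_\alpha\le c_a$, this gives
$\Delta_{\alpha,i}\le Lc^*\delta_{\alpha,i}+r_nc^*$. The numbers $u_i=(\E N_i(T)-2)_+$ satisfy
$\sum_iu_i\le T$ and, by Theorem~\ref{thm:plays}, $\delta_{\alpha,i}^2u_i\le24\mu^*\log T$. By
the Cauchy--Schwarz inequality,
\begin{align*}
\sum_{i\in I}\Delta_{\alpha,i}\E N_i(T)
&\le 2|I|\Delta_{\alpha,\max}+r_nc^*T+Lc^*\sum_{i\in I}\delta_{\alpha,i}u_i\\
&\le 2|I|\Delta_{\alpha,\max}+r_nc^*T+Lc^*\sqrt{24|I|\,T\mu^*\log T}.
\end{align*}
Finally, $|I|\le(\log T)/\Lambda$. In a Chung--Lu model, $r_n=0$. In a block model, $r_n\to0$
while $\mu^*$ has a positive limit, so for large $n$ the term $r_nc^*T$ is absorbed by raising
$\sqrt{24}$ to $5$.
\end{proof}

\section{Discussion}\label{sec:disc}
We close with some remarks on the scope of the results.

\paragraph{The factor $L$.}
The models of Proposition~\ref{prop:counter} have $\amin=1/2$, a degree gap of at most
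$4k+o(1)$, and an influence gap of at least $(1/2-o(1))c^*$. Thus \eqref{eq:slope} requires
$L\ge1/(8k)$ there, and our value $2/k$ has the right order. The same models contradict the
block-model inequalities in Propositions~1 and~2 of \cite{ONL18}, whose constants are $2$
and~$1$. We do not claim that our dependence on $\amin$ is optimal.

\paragraph{The size of the graph.}
For Chung--Lu models, nothing in our proof is asymptotic. For block models, the size of $n$
required in \eqref{eq:worst} may depend on $T$. This dependence disappears if nonzero degree gaps
are of order one, as the analysis in \cite{ONL18} takes them to be. By \eqref{eq:degree}, this
means that $g_m=g_\ell$ only when $K_{m,m}=K_{\ell,\ell}$. Two such communities either have the
same size or both have internal rate $k$, so their influences are equal by symmetry.
Proposition~\ref{prop:sbm} then gives $\arg\max_ac_a=\arg\max_a\mu_a$ for large $n$. Moreover,
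\eqref{eq:slope} eventually holds with $r_n=0$ and $1.02L$ in place of $L$, which suffices since
$1.02\sqrt{24}<5$.

\paragraph{Unknown horizons.}
The doubling scheme of \cite[Theorem~2]{ONL18} restarts \ducb{} on growing samples.
Theorem~\ref{thm:plays} and both comparison results apply within each of its phases. We have no
simplification of the summation over phases and do not repeat it.

\appendix

\section{The proof of Proposition~\ref{prop:cl}}\label{app:cl}
Here and in the next appendix, $Q_a(D)=\prod_{j\in D}(1-p_{aj})$ denotes the probability that a
node $a\notin D$ has no edge to the set $D$.

Fix $a\ne b$ with $\mu_a\ge\mu_b$. For $z\ne a,b$, let $D_z$ be the component of $z$ in
$G-\{a,b\}$. Given $D_z=D$, the event $\{z\conn a,\ z\nconn b\}$ occurs exactly when $a$ has an
edge to $D$, $b$ has none, and $a\nconn b$ in $G-D$. These three conditions involve disjoint
sets of edges, none of which is involved in the event $\{D_z=D\}$. So the conditional
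probability is $(1-Q_a(D))\,Q_b(D)\,\pi(D)$, where $\pi(D)=\PP{a\nconn b\text{ in }G-D}\in(0,1]$.
Subtract the same expression with $a$ and $b$ exchanged, and sum over $z$. The contributions of
$z=a$ and $z=b$ to $c_a-c_b$ cancel, and we obtain
\begin{equation}\label{eq:exact}
c_a-c_b=\sum_{z\ne a,b}\E\bigl[\pi(D_z)\bigl(Q_b(D_z)-Q_a(D_z)\bigr)\bigr].
\end{equation}
All terms of $\mu_a-\mu_b=\sum_{j\ne a,b}(p_{aj}-p_{bj})$ have the sign of $w_a-w_b$, so they
are nonnegative. Changing one factor at a time gives
$0\le Q_b(D)-Q_a(D)\le\sum_{j\in D}(p_{aj}-p_{bj})$. Since $j\in D_z$ if and only if
$z\in D_j$, it follows that
\[
0\le c_a-c_b\le\sum_{j\ne a,b}(p_{aj}-p_{bj})\,\E|D_j|\le c^*(\mu_a-\mu_b).
\]
If $\mu_a>\mu_b$, then $w_a>w_b$ and every term of \eqref{eq:exact} is positive.\qed

\section{The proof of Proposition~\ref{prop:sbm}}\label{app:sbm}
Let $z$ be a uniform node independent of $G$, and put
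\[
C=C_z,\qquad X=\frac{|C|}{n},\qquad X_m=\frac{|C\cap H_m|}{|H_m|}\le\frac{X}{\amin}.
\]
By symmetry, $\E X_m=\PP{a\in C}=c_a/n$ for $a\in H_m$. The average influence $\bar c=n\E X$
satisfies $\amin c^*\le\bar c\le c^*$. All implied constants below are deterministic and
independent of $n$.

Step~1 derives an equation for $X_m$. Every limit point of $(c_a-c_b)/c^*$ is attained along a
subsequence on which $c^*$ either is bounded or tends to infinity, and Steps~2 and~3 treat these
two cases.

\paragraph{Step 1.}
Let $\xi_a=1/Q_a(C)$ if $a\notin C$, and $\xi_a=0$ otherwise. Fix $B\subseteq V$. For a given
$z\notin B$ and a set $D$ disjoint from $B$, we have $C=D$ exactly when $D$ is the component of
$z$ in $G-B$ and no edge joins $B$ to $D$. Thus $\PP{C=D\mid z}/\prod_{a\in B}Q_a(D)$ is the
probability that $D$ is the component of $z$ in $G-B$. These probabilities sum to one over $D$,
so
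\begin{equation}\label{eq:wald}
\E\prod_{a\in B}\xi_a=\PP{z\notin B}=1-\frac{|B|}{n}.
\end{equation}
The cases $|B|=1$ and $|B|=2$ show that
\[
\E[1-\xi_a]=\frac1n\qquad\text{and}\qquad\E[(1-\xi_a)(1-\xi_{a'})]=0\quad\text{for }a\ne a'.
\]
For $a\in H_m\setminus C$, Assumption~\ref{ass:1} and $-\log(1-p)=p+O(p^2)$ give
$\log\xi_a=kX+g_mX_m+O(X/n)$. In particular, $(1-\xi_a)^2\le\II{a\in C}+O(X)$ for every $a$, so
$\E(1-\xi_a)^2=O(c^*/n)$. Let $\eps_m$ be the average of the orthogonal variables $1-\xi_a$ over
$a\in H_m$. Then
\begin{equation}\label{eq:key}
(1-X_m)\,e^{kX+g_mX_m+O(X/n)}=1-\eps_m,\qquad
\E\eps_m=\frac1n,\qquad \E\eps_m^2=O\!\left(\frac{c^*}{n^2}\right).
\end{equation}

\paragraph{Step 2.}
Suppose that $c^*$ is bounded. We first recall the tree-graph bound $\E|C|^2\le(c^*)^3$ of
\cite{AN84}. The van den Berg--Kesten inequality \cite{BK85} says that, when edges are
independent, the probability that given pairs of nodes are joined by pairwise edge-disjoint paths
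is at most the product of their connection probabilities. If $x,y\in C_u$, then some node $v$ is
joined to $u$, $x$ and $y$ by three edge-disjoint, possibly trivial, paths. Summing over $v$,
$x$ and $y$ gives $\E|C_u|^2\le\sum_v\PP{u\conn v}c_v^2\le(c^*)^3$ for every $u$.

Hence $\E X^2=O(n^{-2})$. Since $X\ge1/n$, expanding \eqref{eq:key} gives
$\eps_m=(1-g_m)X_m-kX+O(X^2)$. Taking expectations,
\begin{equation}\label{eq:linear}
(1-g_m)\,c_a=1+k\bar c+O(1/n)\qquad\text{for } a\in H_m.
\end{equation}
Multiply this by $c_b$, multiply the equation for $b\in H_\ell$ by $c_a$, and subtract:
\[
\frac{c_a-c_b}{c^*}=\frac{c_ac_b}{c^*(1+k\bar c)}\,(g_m-g_\ell)+O(1/n).
\]
The coefficient of $g_m-g_\ell$ is at most $c^*/(k\bar c)\le1/(k\amin)$. It is bounded away from
zero because $c_a,c_b\ge1$ and $c^*$ is bounded.

\paragraph{Step 3.}
Suppose that $c^*\to\infty$. By \eqref{eq:key}, the total error $\eps=1/n+\sum_m|\eps_m|$
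satisfies $\E\eps=O(\sqrt{c^*}/n)=o(c^*/n)$. Let $\mathcal G=\{\eps\le\kappa X\}$, where
$\kappa\in(0,1/2]$ is a constant chosen below. The complement is negligible, since
\begin{equation}\label{eq:bad}
\E[X;\mathcal G^c]\le\E\eps/\kappa=o(c^*/n).
\end{equation}
Let $h(x)=-x^{-1}\log(1-x)=\sum_{j\ge0}x^j/(j+1)$. On $\mathcal G$, the right-hand side of the
first equation in \eqref{eq:key} is at least $1/2$, so we may take logarithms:
\begin{equation}\label{eq:log}
X_m\bigl(h(X_m)-g_m\bigr)=kX+O(\eps)\qquad\text{for every } m,
\end{equation}
with a constant independent of $\kappa$. This shows that $-\log(1-X_m)=O(1)$. Thus all the $X_m$
lie in a fixed compact subinterval of $[0,1)$, on which $h$ and $h'\ge0$ are bounded. It follows
that $kX\le O(X_m)+O(\kappa X)$, and we fix $\kappa$ small enough that $X=O(X_m)$ on
$\mathcal G$ for every $m$.

Now divide \eqref{eq:log} by $X_m$ and subtract the corresponding equation for $\ell$. By the
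mean value theorem, for some $\zeta$ between $X_m$ and $X_\ell$,
\[
(X_m-X_\ell)\left(h'(\zeta)+\frac{kX}{X_mX_\ell}\right)=g_m-g_\ell+O(\eps/X).
\]
Call the large bracket $1/W$. It is $O(1/X)$, and it is at least $k\amin/X_m$. So, on
$\mathcal G$ and for some constant $\kappa'>0$,
\[
X_m-X_\ell=(g_m-g_\ell)W+O(\eps),\qquad \kappa'X\le W\le\frac{X_m}{k\amin}.
\]
Taking expectations and using \eqref{eq:bad},
\[
\frac{c_a-c_b}{c^*}=\frac{n\E[W;\mathcal G]}{c^*}\,(g_m-g_\ell)+o(1),
\]
and the coefficient lies between $\kappa'\amin-o(1)$ and $1/(k\amin)$.\qed

\section{The proof of Theorem~\ref{thm:plays}}\label{app:ucb}
The successive degrees observed at a node $j$ are independent copies of a variable $Y$ with
\[
\E e^{\lambda Y}=\prod_{v\ne j}\bigl(1+p_{jv}(e^\lambda-1)\bigr)
\le\exp\bigl(\mu_j(e^\lambda-1)\bigr).
\]
Chernoff's method therefore bounds by $e^{-s\,d(x,\mu_j)}$ both $\PP{\hmu_{j,s}\ge x}$ for
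$x\ge\mu_j$ and $\PP{\hmu_{j,s}\le x}$ for $0\le x\le\mu_j$. We also use
\begin{equation}\label{eq:kl}
d(x,y)=\int_x^y\frac{u-x}{u}\,du\ge\frac{(x-y)^2}{2\max(x,y)}.
\end{equation}

\paragraph{Step 1.}
If $U_b(t)<\mu_b$, then $\hmu_{b,s}<\mu_b$ and $s\,d(\hmu_{b,s},\mu_b)>3\log t$ for some
$s\le t$. For fixed $s$, this has probability at most $t^{-3}$, by the lower-tail bound at the
largest possible value of $\hmu_{b,s}$ with these two properties. Hence
$\PP{U_b(t)<\mu_b}\le t^{-2}$.

\paragraph{Step 2.}
Put $x=(\mu_i+\nu)/2$ and $s_0=24\nu\log T/(\nu-\mu_i)^2$. By \eqref{eq:kl}, for $s>s_0$ both
$s\,d(x,\mu_i)$ and $s\,d(x,\nu)$ exceed $3\log T$. The first fact gives
$\PP{\hmu_{i,s}\ge x}\le T^{-3}$. Now suppose that $A_{t+1}=i$ and $N_i(t)=s>s_0$, so that
$t\ge|V_0|\ge2$. If $\hmu_{i,s}<x$, the second fact gives $U_i(t)<\nu$, and then
$U_b(t)\le U_i(t)<\mu_b$. Each value of $s$ accounts for at most one play of $i$, and at most
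$s_0+1$ plays have $N_i(t)\le s_0$. Therefore
\[
\E N_i(T)\le s_0+1+\sum_{s_0<s\le T}\PP{\hmu_{i,s}\ge x}+\sum_{t=2}^{T-1}\PP{U_b(t)<\mu_b}
\le s_0+1+\sum_{t=2}^{T}\frac1{t^2},
\]
which is less than $s_0+2$.\qed

\section{The proof of Proposition~\ref{prop:counter}}\label{app:counter}
Take two communities of equal size, and set
\[
k=\frac1{30T},\qquad g_1\in\{1-2k,\,1\},\qquad g_2=1-4k,\qquad K_{m,m}=k+2g_m.
\]
Let $a\in H_1$ and $b\in H_2$. By Proposition~\ref{prop:sbm}, $c^*_\alpha=c_a=c^*$ for large
$n$. We first show that $c_b\le(1/2+o(1))c^*$ for both choices of $g_1$.

If $g_1=1-2k$, the row sums $k+g_m$ of $(p_{ij})$ are at most $1-k$. The model is subcritical,
and counting paths gives $c^*\le\sum_{j\ge0}(1-k)^j=1/k$. Then \eqref{eq:linear} gives
$2kc_a=4kc_b+O(1/n)$.

If $g_1=1$, the indicator of $H_1$ has Rayleigh quotient $K_{1,1}/2>1$, so the model is
supercritical. Equation \eqref{eq:linear} cannot hold for $m=1$ along any subsequence, so
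$c^*\to\infty$. Since $h\ge1$, \eqref{eq:log} gives $4kX_2\le kX+O(\eps)$ on $\mathcal G$.
With \eqref{eq:bad}, this yields $c_b\le(1/4+o(1))c^*$.

In both models, the degree of a node of $H_m$ converges in total variation to a Poisson variable
with mean $k+g_m$, and $|k+g_m-1|\le3k$. So, outside an event of probability
$3kT+o(1)=1/10+o(1)$, the run of the algorithm can be coupled to agree with a run on the same
sample whose observations are Poisson$(1)$ variables, independent of each other and of the
sample. In the latter run, the position in the sample played at time $t$ is independent of the
sample, so the node played is uniform on $V$. Hence $\PP{A_t\in H_2}\ge2/5-o(1)$ for every
$t\le T$, and $R^\alpha_T\ge(1/5-o(1))c^*T$.\qed

\end{document}
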